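# Outer Iteration Bounds for Block Bordered Nonlinear Systems without Lipschitz Conditions on the Diagonal Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit methods for a block bordered system $F(x)=0$ combine parallel inner iterations on the diagonal blocks with outer iterations on the whole system. Feng and Schnabel proved that one such method drives $J^TF$ to zero when the Jacobian $J$ is bounded and Lipschitz continuous. This paper gives an implicit method for continuously differentiable $F$ that needs these two conditions only on the border of $J$. Under them it reaches $\|J^TF\|\le\epsilon$ or $\|F\|\le\eta$ in $O(\epsilon^{-2}+\log(1/\eta))$ outer iterations. The constant depends on the problem only through the border and the initial residual, and the leading term is optimal for deterministic methods in unrestricted dimension. When $J^{-1}$ is bounded, we obtain a bound for finding roots in which each block contributes either its nonlinearity or the size and smoothness of its coupling to the border. The method does not need to know which. It converges quadratically to any limit root near which $J$ is Lipschitz and an error bound holds, even if diagonal blocks are singular. The inner loops are finite, but their work is not included in the bounds.

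## 1 Introduction

Many large systems of nonlinear equations consist of subsystems that interact only through a few shared variables and equations. The Jacobian matrix $J$ of such a system is block bordered. On a parallel computer the subsystems can be treated independently, while the border requires synchronization. The implicit methods of Zhang, Byrd and Schnabel [17] therefore perform several inner iterations on each subsystem, in the hope of needing fewer outer iterations on the whole system.

Feng and Schnabel [7] made this approach globally convergent. Their main result, Theorem 4.15, states that if $J$ is bounded and Lipschitz continuous, then their Algorithm B reaches a point with $J^TF=0$ or has $J^TF\to0$. The theorem gives no rate, and it shows no benefit from the inner iterations. They also point out two drawbacks of the method. Fast local convergence requires nonsingular diagonal blocks. In the singular case two trial steps are computed, because no suitable stopping conditions for the inner iterations were known.

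Rates are now available for general systems. Let $M$ bound $\|J\|$, let $L_J$ be a Lipschitz constant of $J$, and let $r_0=\|F(x^0)\|$. The Levenberg–Marquardt method of Marumo, Okuno and Takeda [11] reaches $\|J^TF\|\le\epsilon$ in $O((M^2+L_Jr_0)r_0^2\epsilon^{-2})$ iterations. It also converges quadratically under the error bound condition of Yamashita and Fukushima [14]. In the bound of Marumo and Takeda [12], $M$ appears only in a lower order term. If $\|J^{-1}\|\le\gamma$, Nesterov's method [13] needs $O(\gamma^2L_Jr_0)$ iterations before converging quadratically. Yudin and Gasnikov [15] give lower bounds of these types for Gauss–Newton methods. All of these results depend on $L_J$, so a single strongly nonlinear subsystem spoils them, and an exponential term can make them inapplicable. The parallel method of Fodor et al. [8] also assumes a Lipschitz Jacobian.

Nonlinear elimination [10] and nonlinear preconditioning [3] were designed for such localized nonlinearities. ALADIN [9] and its Gauss–Newton version [6] likewise combine nonlinear local problems with a linear coupling step. We know of no iteration bound for these methods, on general systems, that is free of the local nonlinearity. The closest bounds concern convex minimization, where Beck [1] and Diakonikolas and Orecchia [5] show that minimizing exactly over one block removes its smoothness constant from the rate. Proximal methods [2] similarly allow irregular nonconvex terms when these are separable. These first-order methods have no Newton step on the coupling.

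This paper gives an implicit method, Algorithm C, with the following properties for continuously differentiable $F$.

* If only the border of $J$ is bounded and Lipschitz continuous, then $J^TF\to0$. The bound of [11] holds for the outer iterations with $M$ and $L_J$ replaced by constants of the border, up to an additive logarithm in a stopping tolerance for $\|F\|$ (Theorem 4.4(b)). The leading term is optimal for deterministic methods in unrestricted dimension, and neither Algorithm B nor the Levenberg–Marquardt method satisfies such a bound (Theorem 4.6).
* If $J^{-1}$ is bounded, the blocks may be divided into two groups. The bound for finding a root ignores the diagonal blocks of the first group, whose coupling must be bounded and Lipschitz. It ignores the size of the coupling of the second group, whose Jacobians must be Lipschitz. One run satisfies the bound for every such division (Theorem 4.4(c)).
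* Under either set of conditions, convergence is quadratic to any limit root near which $J$ is Lipschitz and an error bound holds (Theorem 3.4). Each iteration has one trial point, and each block stops by its own test. Thus the new method has neither of the two drawbacks noted in [7].

Section 2 fixes notation and recalls the linear algebra. Section 3 presents the algorithm and its local convergence. Section 4 contains the global analysis and the lower bounds. Section 5 discusses an example and the limits of the results.

## 2 Background on block bordered problems

We consider the system

$$f_i(x_i,y)=0,\quad i=1,\dots,q,\qquad f_{q+1}(x_1,\dots,x_q,y)=0,$$

with $x_i,f_i\in\mathbb R^{n_i}$ and $y,f_{q+1}\in\mathbb R^{n_{q+1}}$. Write $u=(x_1,\dots,x_q)$, $x=(u,y)\in\mathbb R^n$, $F_1=(f_1,\dots,f_q)$, $F_2=f_{q+1}$ and $F=(F_1,F_2)$. Throughout, $F$ is continuously differentiable and $\|\cdot\|$ is the $l_2$ norm. The Jacobian is

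$$J=\begin{pmatrix}J_1\\J_2\end{pmatrix}=\begin{pmatrix}A&B\\C&P\end{pmatrix},\qquad A=\mathrm{diag}(A_1,\dots,A_q),$$

where $B$ has block rows $B_i$ and $C$ has block columns $C_i$. The matrices $B$, $C$, $P$ form the border. We write $g=J^TF=(g_u,g_y)$ and $r=\|F\|$, and call $x$ critical if $g(x)=0$. A function without an argument is evaluated at the current iterate.

For $\mu>0$, the Levenberg–Marquardt step $s=(s_u,s_y)$, with $s_u=(s_1,\dots,s_q)$, solves $(J^TJ+\mu I)s=-g$. It minimizes $m(t)=\|F+Jt\|^2+\mu\|t\|^2$. If we put

$$\delta=\|Js\|^2+\mu\|s\|^2=g^T(J^TJ+\mu I)^{-1}g,\qquad v=F_2+J_2s, \tag{2.1}$$

then for all $t$

$$m(t)=r^2-\delta+\|J(t-s)\|^2+\mu\|t-s\|^2. \tag{2.2}$$

In particular $\delta\le r^2$ and $\|v\|^2\le m(s)\le r^2$.

Feng and Schnabel [7] observed that $s$ and $v$ can be found from

$$\begin{pmatrix}A^TA+\mu I&A^TB&C^T\\B^TA&B^TB+\mu I&P^T\\C&P&-I\end{pmatrix}\begin{pmatrix}s_u\\s_y\\v\end{pmatrix}=-\begin{pmatrix}A^TF_1\\B^TF_1\\F_2\end{pmatrix}. \tag{2.3}$$

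This system is again block bordered, and its $q$ diagonal blocks are positive definite. Solving it takes $q$ independent factorizations and one factorization of order $2n_{q+1}$.

We also need a separable upper bound for the coupling through $C$. For each $x$, let $W(x)=\mathrm{diag}(W_1,\dots,W_q)$ be symmetric, with $W$ bounded on bounded sets and

$$\|Cd\|^2\le\|d\|_W^2:=d^TWd\quad\text{for all }d. \tag{2.4}$$

Two such choices are $W_i=\|C\|^2I$ and $W_i=qC_i^TC_i$. The first has no factor $q$. The second makes $W_i$ small whenever $C_i$ is small.

## 3 A new algorithm

### 3.1 The method

In [7, 17] the inner iterations come first, and a linear correction follows the border solve. We reverse this order. After solving (2.3), we hold $s_y$ and $v$ fixed and replace each $s_i$ by an approximate critical point of

$$\psi_i(d_i)=\|f_i(x_i+d_i,y+s_y)\|^2+2v^TC_i(d_i-s_i)+2\|d_i-s_i\|_{W_i}^2+\mu\|d_i\|^2. \tag{3.1}$$

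If $f_i$ is affine, the first block row of (2.3) says that $s_i$ minimizes $\psi_i$. The inner iterations are thus a nonlinear form of back substitution. Local problems with a multiplier term and a proximal term are also used in ALADIN [9].

A strongly nonlinear block may not deliver the decrease predicted by its linearization, although the other variables have already moved in response to that prediction. So we allow $r$ to increase, and compare $r^2$ with a decreasing reference value $R$. The averaging of $R$ is adapted from Zhang and Hager [16]. The damping is proportional to $R$, in the manner of the choice $\mu=r^2$ in [14].

**Algorithm C: Iteration $k$**

Given $x^0$ and a constant $\ell>0$, start with $R_0=2\|F(x^0)\|^2$ and $\mu_0=\ell\sqrt{R_0}$. Let $x=x^k$, $R=R_k$, $\mu=\mu_k$. Stop if $g=0$.

OUTER ITERATION

* Solve (2.3) for $s$ and $v$. Compute $\delta$ by (2.1), and set $\nu=\max\{\mu,\ell\sqrt R\}$.

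INNER ITERATIONS, independently for $i=1,\dots,q$

* Set $d_i$ to whichever of $0$ and $s_i$ gives the smaller value of $\psi_i$.
* While $\|\nabla\psi_i(d_i)\|^2>\nu\delta/(25q)$:
  * with $\hat A=A_i(x_i+d_i,y+s_y)$, solve $(\hat A^T\hat A+2W_i+\mu I)p=-\frac12\nabla\psi_i(d_i)$;
  * find the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\psi_i(d_i+\tau p)\le\psi_i(d_i)+\frac\tau4\nabla\psi_i(d_i)^Tp$;
  * replace $d_i$ by $d_i+\tau p$.

ACCEPTANCE TEST

* Set $d=(d_1,\dots,d_q)$, $t=(d,s_y)$, $x^+=x+t$, and
$$a=A(x^+)^TF_1(x^+)+C(x^+)^Tv+2W(d-s_u),$$
$$T=\|a\|^2/\nu+\|d-s_u\|_W^2+\|F_2(x^+)-v\|^2.$$
* The iteration is *accepted* if
$$\|F(x^+)\|^2+\delta/100+T/4\le R. \tag{3.2}$$
In that case set $x^{k+1}=x^+$ and
$$R_{k+1}=\min\left\{\tfrac12\left(R+\|F(x^+)\|^2\right),\ 2\|F(x^+)\|^2\right\},\qquad\mu_{k+1}=\mu R_{k+1}/R.$$
* Otherwise it is *rejected*. Set $x^{k+1}=x$, $R_{k+1}=R$, $\mu_{k+1}=2\mu$. □

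Each iteration solves one border system and evaluates $f_{q+1}$ and its Jacobian at one new point. Our iteration counts include the rejected iterations. The convergence proofs use only the following properties of the inner iterations, so any other inner solver that achieves them may be substituted:

$$\psi_i(d_i)\le\min\{\psi_i(0),\psi_i(s_i)\},\qquad\|\nabla\psi_i(d_i)\|^2\le\frac{\nu\delta}{25q}. \tag{3.3}$$

**Lemma 3.1** *Each inner loop ends after finitely many steps, with (3.3) satisfied.*

Proof. Since $g\ne0$, we have $\nu\delta>0$. The function $\psi_i$ is continuously differentiable and coercive, so the inner iterates stay in a compact level set. On this set the eigenvalues of the matrices defining $p$ are bounded above and are at least $\mu$. Hence, while the loop continues, $p$ is bounded and $\nabla\psi_i^Tp$ is below a fixed negative number. Since $\nabla\psi_i$ is uniformly continuous on bounded sets, $\tau$ is bounded away from zero. Each step therefore lowers $\psi_i$ by a fixed amount, which can happen only finitely often. □

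Next we relate the test (3.2) to the function

$$\Psi(d)=\sum_{i=1}^q\psi_i(d_i)+\|v\|^2+\mu\|s_y\|^2.$$

For any $d$, put $t=(d,s_y)$, $w=C(d-s_u)$ and $b=\|d-s_u\|_W^2$. Then $v+w=F_2+J_2t$, and $\|w\|^2\le b$ by (2.4). Summing (3.1) gives

$$\begin{aligned}\Psi(d)&=\|F_1(x+t)\|^2+\|F_2+J_2t\|^2+\mu\|t\|^2+2b-\|w\|^2\\&\ge\|F_1(x+t)\|^2+\|F_2+J_2t\|^2+\mu\|t\|^2+b.\end{aligned} \tag{3.4}$$

**Lemma 3.2** *Let $e=F_2(x^+)-F_2-J_2t$ and $e'=(C(x^+)-C)^Tv$. The left side of (3.2) is at most*

$$\Psi(d)+0.015\,\delta-\tfrac14\mu\|t\|^2+2\sqrt{\Psi(d)}\,\|e\|+\tfrac32\|e\|^2+\tfrac32\|e'\|^2/\mu.$$

Proof. By (3.4),

$$\|F(x^+)\|^2\le\Psi(d)-b-\mu\|t\|^2+2\sqrt{\Psi(d)}\,\|e\|+\|e\|^2.$$

Differentiating (3.1) shows that $a=\frac12\nabla\Psi(d)-\mu d+e'$. By (3.3), $\|\frac12\nabla\Psi(d)\|^2\le\nu\delta/100$. The Cauchy–Schwarz inequality with weights $\frac12,\frac13,\frac16$, together with $\nu\ge\mu$, gives

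$$\|a\|^2/\nu\le\delta/50+3\mu\|t\|^2+6\|e'\|^2/\mu.$$

The other two terms of $T$ sum to $b+\|w+e\|^2\le3b+2\|e\|^2$. Substituting these bounds in (3.2) and dropping the term $-b/4$ proves the lemma. □

We write $r_k$, $\delta_k$, $\nu_k$, $T_k$ for the values at iteration $k$. Let $S$ be the set of accepted iterations, and let $j_k$ be the number of rejections before iteration $k$.

**Lemma 3.3** *For all $k$, $r_k^2\le R_k\le2r_k^2$ and $\mu_k=2^{j_k}\mu_0R_k/R_0$. For $k\in S$,*

$$R_k-R_{k+1}\ge\delta_k/200+T_k/8. \tag{3.5}$$

Proof. For $k\in S$, (3.2) gives $r_{k+1}^2\le R_k$. The first two statements then follow by induction from the updates. Also $R_k-R_{k+1}\ge\frac12(R_k-r_{k+1}^2)$, and (3.2) gives (3.5). □

### 3.2 Local convergence

The next theorem allows $J$ and any of the $A_i$ to be singular, and the root need not be isolated. Its error bound holds in particular if $J(x^*)$ is nonsingular. Boundedness of $\mu_k$ is proved under the assumptions of Section 4. The comparison with a nearest root is the argument of [14].

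**Theorem 3.4** *Suppose that Algorithm C generates an infinite sequence with $\mu_k$ bounded, and that a root $x^*$ is a limit point of it. Suppose that near $x^*$ the Jacobian is Lipschitz continuous and $\mathrm{dist}(x,F^{-1}(0))\le\beta\|F(x)\|$ for some $\beta>0$. Then $x^k$ converges to $x^*$ Q-quadratically. For all large $k$, iteration $k$ is accepted and none of its While loops takes a step.*

Proof. Consider an iteration with $x$ in a small ball $U$ about $x^*$. The constants in $O(\cdot)$ do not depend on the iteration. By Lemma 3.3, $r^2=O(\mu)$.

Let $x+p$ be a root nearest to $x$. Then $\|p\|\le\beta r$ and $\|F+Jp\|=O(r^2)$, so $m(s)\le m(p)=O(\mu r^2)$. Hence $\|s\|=O(r)$ and $\|v\|^2=O(\mu r^2)$. Shrink $U$ so that $\|F+Jp\|\le r/2$, and put $\tau=\min\{1,1/(4\beta^2\sup_k\mu_k)\}$. Then

$$m(\tau p)\le(1-\tau/2)^2r^2+\tau r^2/4\le(1-\tau/2)r^2,$$

so $\delta\ge\tau r^2/2$.

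Since $F_1(x+s)=F_1+J_1s+O(r^2)$, the identity in (3.4) gives $\Psi(s_u)\le(\sqrt{m(s)}+O(r^2))^2$. Therefore

$$\Psi(s_u)\le r^2-\delta+O(r^3),\qquad\Psi(s_u)=O(\mu r^2). \tag{3.6}$$

By (3.3), $\Psi(d)\le\Psi(s_u)$. So (3.4) gives $\|t\|=O(r)$, and hence $\|e\|=O(r^2)$ and $\|e'\|^2/\mu=O(r^4)$. By Lemma 3.2, the left side of (3.2) is at most $r^2-0.985\,\delta+O(r^3)$. This is at most $r^2\le R$ if $U$ is small enough.

Thus every iteration that starts in $U$ is accepted. Its step has length $O(\sqrt R)$, and by (3.5) it multiplies $R$ by at most $1-\tau/800$. There are iterates arbitrarily close to $x^*$, and at these $R$ is arbitrarily small. Summing a geometric series shows that the iterates eventually remain in $U$ and converge, necessarily to $x^*$. It also gives $\|x^k-x^*\|=O(r_k)$.

From then on $\mu_k/R_k$ is constant, so (3.6) gives $\Psi(s_u)=O(r^4)$. By (3.4), $\|F(x^+)\|\le\sqrt{\Psi(d)}+\|e\|=O(r^2)$. Consequently

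$$\|x^{k+1}-x^*\|=O(r_{k+1})=O(r_k^2)=O(\|x^k-x^*\|^2).$$

Finally, the starting value $d^0$ of the inner loops also has $\Psi(d^0)\le\Psi(s_u)$. By (3.4) and (3.6), $\|d^0\|=O(r)$, while $F_1(u+d^0,y+s_y)$ and $\|d^0-s_u\|_W$ are $O(r^2)$. So are $v$ and $\mu$. Hence $\|\nabla\Psi(d^0)\|^2=O(r^4)$. Since $\nu\delta\ge\ell\tau r^3/2$, all the stopping tests hold at $d^0$ for large $k$. □

## 4 Global convergence analysis of the algorithm

Section 4.1 proves the main theorem. Section 4.2 shows that its gradient bound is sharp and that the earlier methods do not satisfy it.

### 4.1 Bounds on the number of outer iterations

The analysis singles out a set $H$ of blocks whose matrices $A_i$ are merely continuous.

**Assumption A.** There are a set $H\subseteq\{1,\dots,q\}$ and constants $K\ge0$ and $L\ge\ell$ such that, on $\mathbb R^n$:

* (A1) The matrix formed by the block rows of $J$ with indices in $\{1,\dots,q+1\}\setminus H$ is Lipschitz continuous with constant $L$.
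* (A2) The matrix $B_H$ formed by the $B_i$, $i\in H$, is Lipschitz continuous in $y$ with constant $L$ for each fixed $u$. Moreover $\|B_H\|^2\le K$, and $\|W_i\|\le K$ for $i\in H$.

The algorithm does not use $H$, $K$ or $L$. By (2.4), the matrix $C_H$ formed by the $C_i$, $i\in H$, also satisfies $\|C_H\|^2\le K$. Let $g_H$ denote the corresponding part of $g$.

If $H$ is empty, Assumption A says that $J$ is Lipschitz continuous, and we may take $K=0$. If $H=\{1,\dots,q\}$ and $W_i=\|C\|^2I$, it involves only the border.

The main task is to show that an iteration is accepted once $\mu$ exceeds a fixed multiple of $K+L\sqrt R$. We cannot linearize the blocks in $H$ with respect to $x_i$, so we compare the computed step with one that leaves those $x_i$ unchanged. This loses a part of the predicted decrease that is controlled by $g_H$. Lemma 4.1 shows that the reserve $R-r^2$ in turn controls $g_H$. Lemma 4.2 makes the comparison, and Lemma 4.3 deduces a bound on $\mu_k$.

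**Lemma 4.1** *Under Assumption A, every trial point satisfies*

$$\|g_H(x^+)\|^2\le(\nu+5K)T. \tag{4.1}$$

*At every iteration, either $R_k=2r_k^2$ or*

$$\|g_H(x^k)\|^2\le8(2\nu_k+5K)(R_k-r_k^2). \tag{4.2}$$

Proof. By the definition of $a$,

$$g_u(x^+)=a-2W(d-s_u)+C(x^+)^T(F_2(x^+)-v).$$

Restricting to $H$ and using (A2),

$$\|g_H(x^+)\|\le\|a\|+2\sqrt K\,\|d-s_u\|_W+\sqrt K\,\|F_2(x^+)-v\|.$$

The Cauchy–Schwarz inequality gives (4.1).

The second statement holds for $k=0$. A rejection preserves it, since $x$ and $R$ are unchanged and $\nu$ does not decrease. Suppose that $k\in S$ and $R_{k+1}\ne2r_{k+1}^2$. Then $R_{k+1}=\frac12(R_k+r_{k+1}^2)\ge R_k/2$, so $\nu_k\le2\nu_{k+1}$. By (3.2),

$$R_{k+1}-r_{k+1}^2=\tfrac12(R_k-r_{k+1}^2)\ge T_k/8.$$

Now (4.1) gives (4.2) at iteration $k+1$. □

**Lemma 4.2** *Under Assumption A, if $\mu\ge10^4(K+L\sqrt R)$, then $\Psi(d)\le R-0.017\,\delta$.*

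Proof. Since $L\ge\ell$, we have $\nu=\mu$. Let $h\in\mathbb R^n$ agree with $s$ in the blocks $i\in H$ and vanish elsewhere. Let $z\in\mathbb R^n$ agree with $Js$ in the blocks $i\in H$ and vanish elsewhere. The vector $Jh-z$ equals $-B_is_y$ in each block $i\in H$, equals $\sum_{i\in H}C_is_i$ in block $q+1$, and vanishes elsewhere. Hence

$$\|Jh-z\|^2\le K\|s\|^2\le10^{-4}\delta. \tag{4.3}$$

Put $\zeta^2=\|z\|^2+\mu\|h\|^2$ and $G^2=\|g_H\|^2/\mu$, and note that $\zeta^2\le\delta$. From $(J^TJ+\mu I)s=-g$ we get

$$-g^Th=(Jh)^TJs+\mu\|h\|^2=\zeta^2+(Jh-z)^TJs.$$

The left side is at most $G\zeta\le\frac12(G^2+\zeta^2)$. By (4.3), $\zeta^2\le G^2+0.02\,\delta$. Using (4.3) again,

$$\|Jh\|^2+\mu\|h\|^2\le(\zeta+0.01\sqrt\delta)^2\le\min\{\delta,G^2\}+0.0401\,\delta.$$

Let $\hat t=s-h=(\hat d,s_y)$. By (2.2),

$$m(\hat t)\le r^2-\max\{0,\delta-G^2\}+0.0401\,\delta.$$

By Lemma 4.1, either $R-r^2=r^2\ge\delta$ or $G^2\le17(R-r^2)$. In both cases

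$$R-r^2+\max\{0,\delta-G^2\}\ge\delta/17.$$

It follows that

$$m(\hat t)\le R-0.018\,\delta. \tag{4.4}$$

The step $\hat t$ does not change $x_i$ for $i\in H$. So we may apply (A2) to the rows in $H$, and (A1) to the other rows, to bound $\hat e=F_1(x+\hat t)-F_1-J_1\hat t$:

$$\|\hat e\|\le\tfrac L2\|s_y\|^2+\tfrac L2\|\hat t\|^2\le L\delta/\mu\le10^{-4}\delta/\sqrt R.$$

Also $\|\hat d-s_u\|_W^2\le K\|h\|^2\le10^{-4}\delta$, and $\|F_1+J_1\hat t\|\le\sqrt R$ by (4.4).

Each $\hat d_i$ is $0$ or $s_i$, so (3.3) gives $\Psi(d)\le\Psi(\hat d)$. The identity in (3.4), with (4.4) and $\delta\le R$, now gives

$$\Psi(d)\le m(\hat t)+2\sqrt R\,\|\hat e\|+\|\hat e\|^2+2\|\hat d-s_u\|_W^2\le R-0.017\,\delta.\qquad\square$$

**Lemma 4.3** *Under Assumption A, every iteration with $\mu\ge10^4(K+L\sqrt R)$ is accepted. For all $k$,*

$$\mu_k\le\nu_k\le2\cdot10^4\left(K+L\sqrt{R_k}\right). \tag{4.5}$$

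Proof. At such an iteration let $\lambda=L\sqrt R/\mu\le10^{-4}$. By Lemma 4.2 and (3.4), $\mu\|t\|^2\le\Psi(d)\le R$. By (A1), $\|e\|\le\frac L2\|t\|^2$ and $\|e'\|\le L\sqrt R\,\|t\|$. The last three terms in Lemma 3.2 therefore sum to at most

$$\left(\lambda+\tfrac38\lambda^2+\tfrac32\lambda^2\right)\mu\|t\|^2\le\tfrac14\mu\|t\|^2.$$

So the left side of (3.2) is at most $\Psi(d)+0.015\,\delta\le R$.

The bound on $\mu_k$ follows by induction. It holds for $k=0$ because $\ell\le L$. By the first part, it survives a rejection. An acceptance multiplies $\mu$ and $R$ by the same factor $\tau\le1$, and $\tau(K+L\sqrt R)\le K+L\sqrt{\tau R}$. The bound on $\nu_k$ then follows from $\ell\le L$. □

We can now prove the main result. The letter $c$ denotes absolute constants.

**Theorem 4.4** *Let Assumption A hold, with $r_0>0$. Put $\Lambda=K+Lr_0$, and let $\epsilon>0$ and $0<\eta\le r_0/2$. Then $\mu_k$ is bounded, and Algorithm C either stops at a critical point or accepts infinitely many iterations. Moreover:*

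*(a) Every limit point of the iterates is critical, and $\chi^2=g^T(I+J^TJ/\Lambda)^{-1}g$ satisfies*

$$\sum_{k\in S}\chi(x^k)^2\le c\Lambda r_0^2.$$

*(b) If $H=\{1,\dots,q\}$ and $\|P(x)\|^2\le K$ for all $x$, then*

$$\sum_{k\in S}\|g(x^{k+1})\|^2\le c\Lambda r_0^2.$$

*In particular, $J(x^k)^TF(x^k)\to0$ if the run is infinite. An iterate with $\|g\|\le\epsilon$ or $\|F\|\le\eta$ is reached within*

$$c\left(\frac{\Lambda r_0^2}{\epsilon^2}+\log\frac{\Lambda}{\ell\eta}\right)\ \text{outer iterations.}$$

*(c) For any $H$, if $\|J(x^k)^{-1}\|\le\gamma$ for all $k$, then an iterate with $\|F\|\le\eta$ is reached within*

$$c\left(\gamma^2Lr_0+\gamma^2K\log\frac{r_0}{\eta}+\log\frac{\Lambda}{\ell\eta}\right)\ \text{outer iterations.}$$

Proof. Since $R_k\le2r_0^2$, (4.5) gives $\mu_k\le\nu_k\le\bar\mu:=3\cdot10^4\Lambda$. Each rejection doubles $\mu$, so an infinite run has infinitely many acceptances. Summing (3.5),

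$$\sum_{k\in S}(\delta_k+T_k)\le400r_0^2. \tag{4.6}$$

If $r_k>\eta$, then Lemma 3.3 and $2\eta\le r_0\le\Lambda/\ell$ give

$$j_k\le\log_2\frac{\bar\mu R_0}{\mu_0\eta^2}\le c\log\frac{\Lambda}{\ell\eta}. \tag{4.7}$$

(a) We have $J^TJ+\mu_kI\preceq\bar\mu(I+J^TJ/\Lambda)$, so $\chi(x^k)^2\le\bar\mu\delta_k$ by (2.1). The sum is now bounded by (4.6). In an infinite run, every iterate is the starting point of an accepted iteration, so $\chi(x^k)\to0$. The function $\chi$ is continuous and vanishes only at critical points.

(b) The last block column of $J$ has squared norm at most $2K$. Comparing $m(s)$ with the value of $m$ at $(0,-g_y/(2K+\mu))$ gives

$$\|g_y(x^k)\|^2\le(2K+\bar\mu)\delta_k.$$

For $k\in S$, (4.1) gives $\|g_u(x^{k+1})\|^2\le(\bar\mu+5K)T_k$. The point $x^{k+1}$ is either critical or the starting point of the next accepted iteration. So by (4.6),

$$\sum_{k\in S}\|g(x^{k+1})\|^2\le400(\bar\mu+5K)r_0^2.$$

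At most $c\Lambda r_0^2/\epsilon^2$ accepted iterations can therefore end with $\|g\|>\epsilon$. The rejections are counted by (4.7).

(c) The singular values of $J$ are at least $1/\gamma$, so the algorithm can stop only at a root. By (2.1), $\delta_k\ge r_k^2/(1+\gamma^2\mu_k)$. For $k\in S$, Lemma 3.3 then gives

$$R_{k+1}\le\left(1-\frac1{400(1+\gamma^2\mu_k)}\right)R_k.$$

By (4.5), the number of accepted iterations with $4^{-j-1}R_0<R_k\le4^{-j}R_0$ is at most

$$c\left(1+\gamma^2K+2^{-j}\gamma^2Lr_0\right).$$

While $r_k>\eta$ we have $R_k>\eta^2$, so only the values $0\le j\le\log_4(R_0/\eta^2)$ occur. Summing over $j$, adding (4.7), and using $r_0\le\Lambda/\ell$ completes the proof. □

The hypotheses of Theorem 4.15 of [7] imply those of part (b), with $W_i=\|C\|^2I$ and $K=\sup\|J\|^2$. Thus (b) obtains the conclusion of that theorem, with a rate, and with no bound or modulus of continuity for any $A_i$.

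With $H$ empty, part (c) applies under the hypotheses of Theorem 4.2 of [7], without its condition on the diagonal blocks. Its first term is then the global term of [13]. With $W_i=qC_i^TC_i$, a block may be moved into $H$. This removes $A_i$ from the definition of $L$ and enters only that block's coupling in $K$.

### 4.2 Lower bounds

We use the following result of Carmon, Duchi, Hinder and Sidford [4]. It is their Theorem 1 for Lipschitz gradients, together with the construction that proves it.

**Lemma 4.5** *There is an absolute constant $c_1>0$ with the following property. For $\beta,\Delta,\epsilon>0$, let $\mathcal F$ be the class of $C^\infty$ functions $\theta:\mathbb R^p\to\mathbb R$, with $p$ arbitrary, such that $\nabla\theta$ is $\beta$-Lipschitz and $\theta(0)-\inf\theta\le\Delta$.*

*(i) Every deterministic method that evaluates $\theta$ and its derivatives at successive points needs, on some $\theta\in\mathcal F$, at least $c_1\beta\Delta\epsilon^{-2}$ points to reach $\|\nabla\theta\|\le\epsilon$.*

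*(ii) There is a single $\theta\in\mathcal F$ on which the same bound holds for all sequences with $z^0=0$ and $z^{k+1}\in\mathrm{span}\{\nabla\theta(z^j):j\le k\}$.*

We turn $\theta$ into a single equation, much as in [15], and place it either in the border or in a diagonal block. Either choice of $W$ from Section 2 may be used.

**Theorem 4.6** *Let $r_0,\epsilon>0$. The systems below satisfy the hypotheses of Theorem 4.4(b), start at $x^0=0$, and have $\|F(x^0)\|=r_0$ and $\|F\|>r_0/2$ everywhere. Their dimension is not restricted.*

*(a) Let $\Lambda\ge2\ell r_0$. Consider any deterministic method that knows $f_1,\dots,f_q$ completely and evaluates $f_{q+1}$ and its Jacobian at successive points. On some system with $K+Lr_0=\Lambda$, it needs at least $c_1\Lambda r_0^2/(16\epsilon^2)$ points to reach $\|g\|\le\epsilon$.*

*(b) For every $N$ there is a system with $K=1$ and $L=\ell$ on which Algorithm B of [7] needs more than $N$ outer iterations to reach $\|g\|\le\epsilon$, however many inner iterations it takes. The same holds for the Levenberg–Marquardt method with any positive damping parameters and any step lengths.*

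Proof. Let $\Delta=r_0^2/4$ and $\theta\in\mathcal F$, and define

$$\rho(z)=\sqrt{r_0^2+2\theta(z)-2\theta(0)}.$$

Then $\rho(0)=r_0$, $\rho\ge r_0/\sqrt2$ and $\rho\nabla\rho=\nabla\theta$. Since $\|\nabla\theta\|^2\le2\beta(\theta-\inf\theta)\le\beta\rho^2$, we have $\|\nabla\rho\|^2\le\beta$. From $\rho\nabla^2\rho=\nabla^2\theta-\nabla\rho\nabla\rho^T$ we get $\|\nabla^2\rho\|\le3\beta/r_0$. In both parts we take $q=1$, and $B$, $C$, $W$ will be zero.

(a) Take $\beta=\Lambda/4$, $f_1=x_1\in\mathbb R$ and $f_2=(\rho(y),0,\dots,0)\in\mathbb R^p$. The hypotheses hold with $K=\beta$ and $L=3\beta/r_0\ge\ell$. Evaluations of $f_2$ and its Jacobian can be simulated by evaluations of $\theta$ and $\nabla\theta$, and $\|g\|\ge\|\nabla\theta(y)\|$. Now apply Lemma 4.5(i).

(b) Take $\theta$ from Lemma 4.5(ii), adding an unused variable if necessary so that $p\ge2$. Let $f_1=(\rho(x_1),0,\dots,0)\in\mathbb R^p$ and $f_2=y\in\mathbb R$. The hypotheses hold with $K=1$ and $L=\ell$ for every $\beta$.

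The block $A_1$ is singular, and the range of $A_1^T$ is spanned by $\nabla\theta(x_1)$. Algorithm B keeps $A_1$ fixed during an outer iteration. Each of its inner steps has the form $(A_1^TA_1+\omega I)^{-1}A_1^T\xi$ for some $\omega>0$ and some vector $\xi$, and so lies in that range. Its correction vanishes because $B=C=0$. The $x_1$ part of a Levenberg–Marquardt step has the same form.

For both methods, $x_1^{k+1}-x_1^k$ is thus a multiple of $\nabla\theta(x_1^k)$, and $\|g\|\ge\|\nabla\theta(x_1)\|$. Lemma 4.5(ii) with $\beta$ sufficiently large gives the result. □

On the systems of part (b), Theorem 4.4(b) bounds the number of outer iterations of Algorithm C independently of $N$.

## 5 Summary and discussion

We have shown that inner iterations can remove the diagonal blocks from the worst-case number of outer iterations, provided the border is bounded and Lipschitz continuous. The method uses one trial point per iteration and independent stopping tests. Its local quadratic convergence rests on an error bound and a locally Lipschitz Jacobian, and does not need nonsingular blocks.

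A small example shows the value of the freedom to choose $H$. For $\alpha\ge0$ and $\beta\ge2$, let

$$f_1=2x_1+e^{\alpha x_1}+y,\qquad f_2=\sin x_2+\beta y,\qquad f_3=x_1+\beta x_2-1.$$

The first block is strongly nonlinear for large $\alpha$. The second is strongly coupled for large $\beta$, and $A_2=\cos x_2$ can vanish. We have

$$J=\begin{pmatrix}2+\alpha e^{\alpha x_1}&0&0\\0&0&\beta\\0&\beta&0\end{pmatrix}+\begin{pmatrix}0&0&1\\0&\cos x_2&0\\1&0&0\end{pmatrix}.$$

The singular values of the first matrix are at least 2, and the second has norm 1, so $\|J^{-1}\|\le1$. With $W_i=2C_i^TC_i$ and $\ell=1$, Assumption A holds for $H=\{1\}$, $K=2$ and $L=1$. From $x^0=0$, Theorem 4.4(c) gives $\|F\|\le\eta$ in $O(\log(1/\eta))$ outer iterations, uniformly in $\alpha$ and $\beta$. For $\alpha>0$ the choice $H=\emptyset$ is not available, while $H=\{1,2\}$ gives a bound that grows like $\beta^2$.

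The main limitation is that only outer iterations are counted. The inner loops are finite, and under Theorem 3.4 they eventually take no steps. But their total work cannot be bounded in terms of $K$, $L$, $r_0$ and $\epsilon$ for any deterministic method. This follows by applying Lemma 4.5(i) to the construction in Theorem 4.6(b). The results are therefore most relevant when the border solve and communication dominate the cost.

The new bounds are also not smaller than the known ones on every problem. If the whole system is nearly linear and the border is large, the gradient bound of [12] can be better than Theorem 4.4(b), although part (a) with $H$ empty is free of $\|J\|$. Our absolute constants are large and have not been optimized, and we have not tested the method numerically. Finally, we do not know whether the term $\gamma^2K\log(r_0/\eta)$ in Theorem 4.4(c) can be reduced.
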